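# Black-Box Stabilization of Linear Contextual Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online control of an unknown linear system whose matrices are a mixture of $q$ base systems. The mixing weights, or context, are chosen by an adversary and revealed at every step. This model covers switched systems and the polytopic models of gain scheduling. The learner has a single trajectory, faces bounded adversarial disturbances, and is given no stabilizing controller. We show that the smallest worst-case peak of the state is $\kappa^{\Theta(q(d+p))}$, where $d$ and $p$ are the state and input dimensions and $\kappa$ bounds the base systems and the gain of a controller that knows them. Our algorithm, LR-CC, pays this price only once. It runs in polynomial time if contexts are announced $H-1$ steps ahead, where $H$ is the time an informed controller needs to contract the state. Under arbitrary switching between base systems, its running time is polynomial for each fixed $H$. In general, however, stabilization with a singly exponential peak is NP-hard. This holds even without noise, with $H=2$, and for systems that a semidefinite program stabilizes when the model is known.

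## 1 Introduction

We study how to stabilize an unknown system whose dynamics depend on side information. At every step the learner sees a state $x_t$ and a probability vector $c_t$, and applies an input $u_t$. The system moves to
$$x_{t+1}=\sum_{i=1}^q c_{t,i}\,(A_ix_t+B_iu_t)+f_t .$$
The matrices $A_i,B_i$ are unknown, and an adversary chooses the contexts $c_t$ and the disturbances $f_t$.

Control theory calls this a polytopic linear parameter-varying system, or a switched system when every $c_t$ is a vertex of the simplex. An aircraft is the usual example: its linearized dynamics depend on altitude and airspeed, which can be measured in flight (Rugh and Shamma, 2000). When the matrices are known, semidefinite programming gives controllers that tolerate arbitrarily fast changes of context (Boyd et al., 1994; Apkarian et al., 1995).

For one unknown controllable system, Chen and Hazan (2021) gave a polynomial-time algorithm that needs no initial controller. Its start-up cost is exponential in the dimension, and they proved that this is unavoidable. With adversarial contexts, to our knowledge, both corresponding questions have been open. How large must the state become while the system is being learned? Can an efficient algorithm keep it singly exponential?

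We answer both. Let $D=q(d+p)$.

- Every system that an informed controller can stabilize can be stabilized without the model, with peak $\kappa^{O(D)}$. Outside a bounded number of steps, the state has polynomial size (Theorem 4.1). A peak of $\kappa^{\Omega(D)}$ is necessary (Theorem 4.2).
- If there are only $N$ possibilities for the next $H$ contexts, stabilization takes time polynomial in $N$ and the other parameters (Theorem 4.3).
- With arbitrary mixtures, the problem is NP-hard already for $H=2$. With pure switching, it is NP-hard when $H$ may grow, even with a single input (Theorem 4.4).

Our algorithm builds on the treatment of contextual stochastic shortest path by Polikar and Cohen (2025). They call a state-action pair *known* when the current context has small elliptical norm, with a threshold at which estimation error cannot prevent arrival at the goal. They replan at every unknown pair and count these events with a determinant potential. We use the same scheme, with a ball around the origin as the goal.

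Two difficulties are new. First, the regressors grow exponentially, which spoils the usual potential bound. We therefore measure uncertainty relative to the current size of the state, and regress only on normalized unknown steps. Second, the stabilizable models form a nonconvex set, so optimistic planning is no longer easy. Our efficient planner solves a convex program on the scenarios it can predict, and perturbs the solution so that every other scenario contains an unknown step. The hardness results show how an adversary can defeat every efficient planner: it chooses contexts on which all candidate models make the same prediction.

Some questions remain. Our guarantees concern the size of the state, and we do not prove regret bounds. The long-run radius of the efficient algorithm is exponential in $H$. For pure switching, our hard instances have exponentially large $\kappa$, so a running time polynomial in $\kappa$ and $H$ is not excluded in that case.

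### 1.1 Additional related work

For time-invariant systems, the closest precursor of our counting argument is due to Abbasi-Yadkori and Szepesvári (2011). They bound the state under optimistic control and stochastic noise by showing that large prediction errors occur on few steps. Chen et al. (2021) treat fully actuated systems with misspecification. Searching through a net of controllers (Fu and Barmish, 1986) applies very generally, but the net has exponential size, so the resulting peak bound is doubly exponential. Ho et al. (2021) and Yu, Ho and Wierman (2023) obtain guarantees by chasing consistent models. Their efficient methods need a convex parameter set all of whose members can be stabilized.

Data-driven designs for parameter-varying systems use informative data collected offline (Verhoek et al., 2022; Miller and Sznaier, 2023). Online results for switched or time-varying systems assume matching conditions (Sang and Tao, 2012), Markovian switching (Sattar et al., 2021), or slow or infrequent change (Minasyan et al., 2021; Rotulo et al., 2022; Yu, Gupta and Wierman, 2023; Chekan et al., 2026).

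Known and unknown states go back to Kearns and Singh (2002), and were used for shortest paths by Rosenberg et al. (2020). Planning on a scenario tree is standard in predictive control (Scokaert and Mayne, 1998). Blondel and Tsitsiklis (1997) proved hardness of several design problems with a known model, whereas our instances are easy once the model is known. Like the reduction of Kane et al. (2022) for reinforcement learning, ours simulate the environment without its hidden witness until the learner produces one.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\phi\|_M=(\phi^\top M\phi)^{1/2}$. Standard basis vectors are denoted by $\mathbf e_i$.

### 2.1 Quadratic stabilization

The pairs $(A_i,B_i)_{i\le q}$ are *quadratically stabilizable* if there are gains $K_i$, a matrix $P\succ0$ and $\rho<1$ such that $F_i=A_i+B_iK_i$ satisfies
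$$F_i^\top PF_i\preceq\rho^2P\qquad\text{for all } i.$$
For fixed $\rho$, this is a semidefinite program in $P^{-1}$ and $K_iP^{-1}$ (Boyd et al., 1994). The gains then stabilize the system under arbitrary switching. If all $B_i$ are equal, the gain $\sum_ic_iK_i$ also handles arbitrary mixtures, by convexity of the norm.

**Lemma 1.** If every product of $H$ matrices from $\{F_i\}$ is zero, the pairs are quadratically stabilizable with $\rho=1/2$.

*Proof.* Let $P=\sum_{k=0}^{H-1}4^k\sum_{w\in[q]^k}F_w^\top F_w$, where $F_w$ is the product indexed by the word $w$. Then $P\succeq I$ and $4\sum_iF_i^\top PF_i=P-I$. ∎

### 2.2 An error bound for linear regression

Suppose that $y_j=\Theta^\star\psi_j+\zeta_j$ for $j=1,\dots,k$, with arbitrary errors $\zeta_j$. For $\lambda>0$, the ridge estimate is
$$\widehat\Theta=\Big(\sum_jy_j\psi_j^\top\Big)V^{-1},\qquad V=\lambda I+\sum_j\psi_j\psi_j^\top. \tag{1}$$
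The following bound is standard.

**Lemma 2.** For every $\phi$,
$$|(\widehat\Theta-\Theta^\star)\phi|\le\Big(\lambda\|\Theta^\star\|^2+\sum_j|\zeta_j|^2\Big)^{1/2}\|\phi\|_{V^{-1}}.$$

*Proof.* Put $E=[-\sqrt\lambda\,\Theta^\star,\zeta_1,\dots,\zeta_k]$ and $Z=[\sqrt\lambda I,\psi_1,\dots,\psi_k]$. Then $\widehat\Theta-\Theta^\star=EZ^\top V^{-1}$. Since $ZZ^\top=V$, we have $|Z^\top V^{-1}\phi|=\|\phi\|_{V^{-1}}$. Finally, $\|E\|^2\le\lambda\|\Theta^\star\|^2+\sum_j|\zeta_j|^2$. ∎

## 3 Problem Setup: Adversarial Linear-Contextual Control

States lie in $\mathbb R^d$, inputs in $\mathbb R^p$, and contexts in the probability simplex of $\mathbb R^q$. A *model* is a matrix $\Theta=[\Theta_1,\dots,\Theta_q]$, whose blocks $\Theta_i=[A_i,B_i]$ we call *modes*. Write
$$z_t=(x_t,u_t),\qquad \phi_t=c_t\otimes z_t\in\mathbb R^D,\qquad D=q(d+p).$$
Then $\Theta\phi_t=\sum_ic_{t,i}\Theta_iz_t$ and $|\phi_t|\le|z_t|$.

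The context sequence belongs to a known set $\mathcal A$ of *admissible* sequences. Two examples are *arbitrary mixtures*, where every sequence is admissible, and *pure switching*, where $\mathcal A$ consists of all sequences of vertices.

**Interaction protocol.** The true model $\Theta^\star$ is fixed and unknown, and $|x_1|\le1$. At each step $t=1,2,\dots$:

1. The adversary, who has seen $x_t$ and the entire past, reveals $c_t$.
2. The learner observes $x_t$ and chooses $u_t$.
3. The adversary picks an unobserved $f_t$ with $|f_t|\le1$, and $x_{t+1}=\Theta^\star\phi_t+f_t$.

We assume only that a controller that knew the model could succeed.

**Definition 1.** Let $\kappa\ge2$ and $H\ge1$. A model $\Theta$ is *$(\kappa,H)$-stabilizable* if $\|\Theta_i\|\le\kappa$ for all $i$ and the following holds. For every admissible prefix $c_1,\dots,c_a$ and every state $x_a$, there is a deterministic causal policy under which the system $x_{t+1}=\Theta\phi_t+\xi_t$ satisfies
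$$|z_t|\le\kappa(|x_a|+E_t)\quad(a\le t<a+H),\qquad |x_{a+H}|\le\tfrac14|x_a|+\kappa E_{a+H}. \tag{2}$$
This must hold for all admissible continuations and all disturbances $\xi$. Here $E_t=\max_{a\le s<t}|\xi_s|$ and $E_a=0$.

**Assumption 1.** The model $\Theta^\star$ is $(\kappa,H)$-stabilizable, and the learner knows $\kappa$ and $H$.

The policy in Definition 1 may be nonlinear and may have memory. The designs of Section 2.1 are a special case. If $I\preceq P\preceq\gamma^2I$ and $\|K_i\|\le\gamma$, then $|x_t|\le\gamma\rho^{t-a}|x_a|+\gamma E_t/(1-\rho)$. Hence (2) holds with $\kappa=2\gamma^2/(1-\rho)$ and $H=\lceil\log(4\gamma)/(1-\rho)\rceil$.

**Learning formulation.** We measure the learner by its *peak*, $\sup_t|z_t|$. We also want $|z_t|$ to be much smaller on all but a bounded number of steps, so that learning has a one-time cost.

## 4 Algorithm and Main Results

Our algorithm, *Linear Regression for Contextual Control* (LR-CC), takes a tolerance $\varepsilon\in(0,1]$ and a subroutine that we call the planner. Set
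$$\mu=\kappa\sqrt q,\qquad g=\frac{6\kappa\mu}{\varepsilon},\qquad\lambda=g^{-6},\qquad R=\frac{2\sqrt D\,g^3}{\varepsilon}.$$
Note that $\|\Theta^\star\|\le\mu$. Given $V$ from (1), define the *width*
$$\omega(\phi)=2\mu\sqrt\lambda\,\|\phi\|_{V^{-1}}.$$

Time is divided into intervals. An interval that starts at time $a$ has *scale* $r=\max\{|x_a|,R\}$. A step $t$ in this interval is *known* if
$$\omega(\phi_t)\le\varepsilon r, \tag{3}$$
and *unknown* otherwise. The same state and input may be known under one context and unknown under another.

> **Algorithm 1: LR-CC**
>
> Start with no samples. For each interval:
>
> 1. Let $a$ be the current time. Observe $x_a$ and $c_a$, and set $r=\max\{|x_a|,R\}$.
> 2. Compute $\widehat\Theta$ and $V$ from the stored samples by (1).
> 3. Obtain a policy for the next $H$ steps from the planner.
> 4. Follow this policy for $H$ steps. If a step $t$ is unknown, store the sample $(\psi,y)=(\phi_t,x_{t+1})/|\phi_t|$ and end the interval after that step.

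The *optimistic planner* selects any $(\kappa,H)$-stabilizable model $\widetilde\Theta$ such that $|(\widetilde\Theta-\widehat\Theta)\phi|\le\omega(\phi)$ for all $\phi$. It returns the policy that Definition 1 provides for $\widetilde\Theta$.

**Theorem 4.1.** Let $\mathcal A$ be arbitrary and let Assumption 1 hold. With the optimistic planner and $\varepsilon=1/(12\kappa)$, we have $R=\mathrm{poly}(\kappa,D)$, and Algorithm 1 guarantees
$$|z_t|\le3\kappa R\,(2\kappa)^{4D}\ \text{ for all } t,\qquad |z_t|\le3\kappa R\ \text{ for all but } O(DH\log\kappa)\text{ steps}. \tag{4}$$
In particular, $\sum_{t\le T}|z_t|^2\le\mathrm{poly}(\kappa,D)\,T+H\kappa^{O(D)}$ for every $T$.

The exponent is optimal up to a constant factor.

**Theorem 4.2.** Let $q\ge2$, $H\ge d$ and $\kappa\ge4d^3$. For every deterministic learner, there is a model that is $(\kappa,H)$-stabilizable under pure switching and on which $\sup_t|x_t|\ge\kappa^{D/6}$. This holds without noise, for a context sequence announced in advance.

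**Computational complexity.** The optimistic planner searches a nonconvex set. We can avoid this search when the near future has few possibilities. Say that the learner *has $N$ scenarios* if, after seeing $c_a$, it can list at most $N$ admissible continuations $(c_a,\dots,c_{a+H-1})$, one of which will occur. If contexts are announced $H-1$ steps ahead, then $N=1$. Under pure switching, $N=q^{H-1}$.

**Theorem 4.3.** Let Assumption 1 hold, and suppose that the learner has $N$ scenarios. There is a planner with which Algorithm 1 guarantees (4) with $R=\mathrm{poly}(D,N,(\kappa q)^H)$. Each interval takes an expected $\mathrm{poly}(D,N,H,\log\kappa)$ arithmetic operations.

Without such a restriction, no efficient learner exists unless $\mathrm{NP}=\mathrm{RP}$. Given a list of parameters, call a randomized learner *efficient* if it computes $u_t$ in time polynomial in $t$ and those parameters. Call it *successful* on a class of models if, for each model in the class and each adversary, with probability at least $1/2$ its peak is at most the exponential of a fixed polynomial in those parameters.

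**Theorem 4.4.** Unless $\mathrm{NP}=\mathrm{RP}$, no learner is both efficient and successful on either of the following classes, even without noise.

(a) Models that are $(100d,2)$-stabilizable under arbitrary mixtures and whose modes share a known input matrix. The parameters are $d,p,q$.

(b) Single-input models with entries in $\{0,\pm1\}$ that are $(\kappa,H)$-stabilizable under pure switching. The parameters are $d,q,H,\log\kappa$.

Both statements remain true when the models are also required to be quadratically stabilizable.

Since $H=2$ in part (a), Theorem 4.3 stabilizes those models in polynomial time if contexts are announced one step early, or if they are restricted to vertices. With a known model, one semidefinite program handles vertices and mixtures alike. For learning, allowing mixtures turns a polynomial-time problem into an NP-hard one.

### 4.1 Stability analysis

We prove Theorem 4.1 here. The other proofs are in Appendix A. Since $V\succeq\lambda I$ and $\varepsilon R\ge1$, every interval satisfies
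$$\omega(\phi)\le2\mu|\phi|,\qquad |f_t|\le\varepsilon r. \tag{5}$$

**Valid estimates and sound planners.** The estimate is *valid* if $|(\widehat\Theta-\Theta^\star)\phi|\le\omega(\phi)$ for all $\phi$. A planner is *sound* if every interval with a valid estimate has two properties:

- **(P1)** Every step, including a final unknown step, has $|z_t|\le3\kappa r$.
- **(P2)** If all $H$ steps are known, then $|x_{a+H}|\le r/2$.

**Lemma 3.** The optimistic planner is sound for $\varepsilon=1/(12\kappa)$.

*Proof.* By validity, $\Theta^\star$ is one of the models the planner may select. The actual trajectory is a trajectory of the selected model $\widetilde\Theta$, with disturbances $\xi_t=f_t+(\Theta^\star-\widetilde\Theta)\phi_t$. At a known step,
$$|\xi_t|\le\varepsilon r+2\omega(\phi_t)\le3\varepsilon r=r/(4\kappa).$$
Every step of the interval is preceded only by known steps, so (2) gives $|z_t|\le\kappa r+r/4$. If all $H$ steps are known, it gives $|x_{a+H}|\le r/4+r/4$. ∎

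Next we count the unknown steps.

**Lemma 4.** With a sound planner, every estimate is valid and fewer than $2D$ steps are unknown.

*Proof.* By (5), an unknown step has $|\phi_t|>\varepsilon R/(2\mu)$. The error of its normalized sample therefore satisfies
$$|\zeta|=\frac{|f_t|}{|\phi_t|}\le\frac{2\mu}{\varepsilon R}=\mu\sqrt{\lambda/D}.$$
With at most $2D$ samples, the coefficient in Lemma 2 is at most $\mu\sqrt{3\lambda}$, so the estimate is valid.

Each of the first $2D$ samples is thus collected in an interval where (P1) holds. Just before such a sample $\psi$ is stored,
$$\|\psi\|_{V^{-1}}=\frac{\omega(\phi_t)}{2\mu\sqrt\lambda\,|\phi_t|}>\frac{\varepsilon}{6\kappa\mu\sqrt\lambda}=g^2.$$
Storing it multiplies $\det V$ by $1+\|\psi\|_{V^{-1}}^2>g^4$.

Suppose that $2D$ samples have been stored. They are unit vectors, so the arithmetic-geometric mean inequality gives
$$g^{8D}<\det(V/\lambda)\le(1+2/\lambda)^D=(1+2g^6)^D.$$
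This is impossible because $g\ge24$. ∎

**Lemma 5.** With a sound planner, (4) holds.

*Proof.* Let $r_m$ be the scale of interval $m$, so that $r_1=R$. If the interval has no unknown step, (P2) gives $r_{m+1}\le\max\{r_m/2,R\}$. Otherwise, (P1) gives $r_{m+1}\le3\kappa^2r_m+1\le4\kappa^2r_m$. By Lemma 4, the second case occurs fewer than $2D$ times. Hence $r_m\le(2\kappa)^{4D}R$, and (P1) gives the first bound.

Now consider the nonnegative integer $\lceil\log_2(r_m/R)\rceil$. It increases fewer than $2D$ times, each time by at most $\lceil\log_2(4\kappa^2)\rceil$. It decreases after every interval that has $r_m>R$ and no unknown step. Thus only $O(D\log\kappa)$ intervals have $r_m>R$. Each lasts at most $H$ steps, and (P1) gives $|z_t|\le3\kappa R$ in all other intervals. ∎

Theorem 4.1 follows from Lemmas 3 and 5.

## A Proofs

### A.1 Proof of Theorem 4.2

We give two constructions, both with $x_1=\mathbf e_1$ and no noise. Superscripts denote coordinates. In the spirit of the deterministic lower bound of Chen and Hazan (2021), parameters are fixed only when they first affect the trajectory. Since the learner is deterministic, the resulting run is also its run on the final model.

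**Unknown input directions.** Let mode $i$ be
$$x_{t+1}=\tfrac\kappa2\,(x_t^1+b_i^\top u_t)\,\mathbf e_1,\qquad |b_i|=1.$$
Its norm is at most $\kappa$. The input $u_t=-b_ix_t^1$ makes the closed-loop matrix zero and has $|z_t|\le\sqrt2|x_t|$. Hence the model is $(\kappa,H)$-stabilizable.

Play each mode for $p$ consecutive steps. Choose $b_i$ orthogonal to the first $p-1$ inputs played in mode $i$, with nonnegative inner product with the last one. Then $x_t^1$ stays positive and grows by a factor of at least $\kappa/2\ge\sqrt\kappa$ at every step. The peak is at least $\kappa^{qp/2}$.

**Unknown state coefficients.** Let mode 1 be the shift $x_{t+1}=(0,x_t^1,\dots,x_t^{d-1})$. For $i\ge2$, let mode $i$ be
$$x_{t+1}=(h_i^\top x_t+u_t^1)\,\mathbf e_1,\qquad h_i\in\{\pm\sqrt\kappa\}^d.$$
Every mode has norm at most $2\sqrt{\kappa d}\le\kappa$. Consider the policy that plays $u_t=0$ in mode 1 and $u_t=-(h_i^\top x_t)\mathbf e_1$ in mode $i\ge2$. Each closed-loop matrix is the shift or zero, so any product of $d$ of them vanishes. Therefore
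$$|x_t|\le|x_a|+dE_t,\qquad |x_{a+H}|\le dE_{a+H},\qquad |z_t|\le2\sqrt{\kappa d}\,|x_t|.$$
Since $\kappa\ge4d^3$, these bounds imply (2).

For each pair $(i,j)$ with $2\le i\le q$ and $1\le j\le d$, play the shift $j-1$ times and then play mode $i$. At that step the state is a multiple of $\mathbf e_j$, so only the new coefficient $h_i^j$ matters. Choose its sign so that $h_i^jx_t^ju_t^1\ge0$. The next state is a multiple of $\mathbf e_1$, larger by a factor of at least $\sqrt\kappa$. The peak is at least $\kappa^{(q-1)d/2}\ge\kappa^{qd/4}$.

Finally, $\max\{qp/2,\,qd/4\}\ge D/6$. ∎

### A.2 Proof of Theorem 4.3

Set
$$S=\sum_{j=0}^H(3\mu)^j,\qquad G=50\,pH^2NS,\qquad\varepsilon=G^{-4}.$$
Then $R$ has the stated size. By Lemma 5, it suffices to construct an efficient sound planner.

**The scenario planner.** The nonempty prefixes of the listed scenarios form a tree with at most $NH$ nodes, rooted at $(c_a)$. Let $\nu$ be a node of depth $k\in\{1,\dots,H\}$. Given inputs $\mathbf u\in\mathbb R^{pk}$ along the path to $\nu$, simulate $\widehat\Theta$ from $x_a$ without noise. Denote the resulting state-input pair, feature vector and next state at $\nu$ by $\hat z_\nu$, $\hat\phi_\nu$ and $\hat x_\nu^+$. All three are affine in $\mathbf u$.

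Call $\nu$ *resolved* if
$$\omega(\hat\phi_\nu(\mathbf u))\le r/G\qquad\text{for all }\mathbf u\in\{0,r\mathbf e_1,\dots,r\mathbf e_{pk}\}.$$
Call it *live* if all its proper ancestors are resolved. A *plan* assigns an input to each live node. The planner has three steps.

1. Find a plan such that $|\hat z_\nu|\le2\kappa r$ at every live node, and $|\hat x_\nu^+|\le r/3$ at every live resolved node of depth $H$. These constraints are convex.
2. Add independent noise, uniform on $[-r/G,r/G]$, to every coordinate of this plan. Redraw the noise until
$$\omega(\hat\phi_\nu)>r/G^3\qquad\text{at every live unresolved node.} \tag{6}$$
3. Return the policy that plays the perturbed plan along the realized contexts.

In the following lemmas the estimate is assumed valid. By (5), this implies $\|\sum_ic_i\widehat\Theta_i\|\le\kappa+2\mu\le3\mu$ for every context $c$. Consequently, changing each coordinate of a plan by at most $r/G$ changes every $\hat z_\nu$ and $\hat x_\nu^+$ by at most
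$$\sqrt p\,Sr/G\le r/50. \tag{7}$$

**Lemma 6.** Step 1 is feasible and takes $\mathrm{poly}(D,N,H,\log\kappa)$ arithmetic operations.

*Proof.* Run the policy of Definition 1 on $\Theta^\star$ without noise. By causality, its inputs define a plan $U^\star$, with coordinates bounded by $\kappa r$. Along any path, these inputs are an affine combination of $0,r\mathbf e_1,r\mathbf e_2,\dots$. The absolute values of the coefficients sum to at most $1+2\kappa pH\le3\kappa pH$. Since $\omega$ is a norm, every live resolved node satisfies
$$\omega(\hat\phi_\nu(U^\star))\le3\kappa pHr/G.$$

Compare the noiseless trajectories of $\Theta^\star$ and $\widehat\Theta$ under $U^\star$. At each step their difference is multiplied by a true state matrix, of norm at most $\kappa$, and then incremented by $(\Theta^\star-\widehat\Theta)\hat\phi_\nu$. After at most $H$ resolved nodes, the difference is at most
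$$\frac{3\kappa pHr}{G}\sum_{j<H}\kappa^j\le\frac{3pHSr}{G}\le0.06\,r.$$
By (2), the constrained quantities under $U^\star$ satisfy $|\hat z_\nu|\le(\kappa+0.06)r$ and $|\hat x_\nu^+|\le0.31\,r$.

By (7), the feasible set contains the ball of radius $r/G$ around $U^\star$. It lies within the ball of radius $2\kappa r\sqrt{NH}$ around the origin, in dimension at most $pNH$. The ellipsoid method therefore finds a feasible point in the stated time. ∎

**Lemma 7.** Each draw in Step 2 satisfies (6) with probability at least $1/2$.

*Proof.* Fix a live unresolved node $\nu$ and a test vector $\mathbf u^0$ with $\omega(\hat\phi_\nu(\mathbf u^0))>r/G$. Take a linear functional that supports the norm $\omega$ at $\hat\phi_\nu(\mathbf u^0)$, and compose it with $\hat\phi_\nu$. This gives a real affine function $\ell$ such that
$$|\ell(\mathbf u)|\le\omega(\hat\phi_\nu(\mathbf u))\ \text{ for all }\mathbf u,\qquad \ell(\mathbf u^0)>r/G.$$
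Let $b=\|\nabla\ell\|_\infty$, and let $\mathbf u$ be the perturbed inputs along the path to $\nu$.

Suppose first that $b\le1/(8\kappa pHG)$. Since $\|\mathbf u-\mathbf u^0\|_\infty\le4\kappa r$, every draw satisfies
$$\ell(\mathbf u)>r/G-4\kappa r\,pHb\ge r/(2G)>r/G^3.$$

Otherwise, condition on all coordinates except one whose slope has magnitude $b$. Then $\ell(\mathbf u)$ is uniform on an interval of length $2br/G$, so
$$\Pr\big[|\ell(\mathbf u)|\le r/G^3\big]\le\frac1{bG^2}<\frac{8\kappa pH}{G}\le\frac1{2NH}.$$
A union bound over the nodes completes the proof. ∎

**Lemma 8.** The scenario planner is sound.

*Proof.* Compare the actual trajectory with the simulated one under the perturbed plan. At each step their difference is multiplied by an estimated state matrix, of norm at most $3\mu$, and then incremented by $f_t+(\Theta^\star-\widehat\Theta)\phi_t$. At a known step, this increment has norm at most $2\varepsilon r$. As long as all earlier steps were known, the two states therefore differ by at most
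$$2\varepsilon r\sum_{j<H}(3\mu)^j\le\frac{2\varepsilon rS}{3\mu}\le\frac r{50}. \tag{8}$$

Suppose that the interval reaches a live unresolved node at time $t$. By (5), (6) and (8),
$$\omega(\phi_t)>r/G^3-2S\varepsilon r=(G-2S)\,\varepsilon r>\varepsilon r.$$
This step is unknown, so it ends the interval. It follows that the interval visits only live nodes, and the policy is always defined.

At every visited node, Step 1 together with (7) and (8) gives $|z_t|\le2\kappa r+r/25$. This proves (P1). If all $H$ steps are known, every visited node is resolved. The same three bounds then give $|x_{a+H}|\le r/3+r/25<r/2$, which proves (P2). ∎

Lemmas 5 and 8 give (4). By Lemma 4 every estimate is valid, so Lemmas 6 and 7 bound the running time of every interval. ∎

### A.3 Proof of Theorem 4.4

Both reductions have the same form. A satisfiable formula defines a stabilizable model that depends on a satisfying assignment $\sigma$. We give an adversary whose interaction with the learner can be simulated from the formula alone. The state keeps doubling until the interaction reveals some satisfying assignment.

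#### Part (a): arbitrary mixtures

Take a 3-SAT formula with $n$ variables and $m$ clauses. Write the literals of clause $j$ as $(i_{jk},b_{jk})$ for $k=1,2,3$. Such a literal is true under $\sigma\in\{\pm1\}^n$ when $\sigma_{i_{jk}}=b_{jk}$.

**The model.** Suppose that $\sigma$ satisfies the formula, and select one true literal $k(j)$ in each clause. The state is $x=(s,y)\in\mathbb R\times\mathbb R^n$, and the input lies in $\mathbb R^n$. There is one mode for each pair $(j,k)$ and one null mode, so $q=3m+1$. Every mode sets $y^+=u$, where $+$ denotes the next state. Mode $(j,k(j))$ sets
$$s^+=6\,\big(s-b_{j,k(j)}\,y_{i_{j,k(j)}}\big),$$
and every other mode sets $s^+=0$.

Write $s^+=h(c)^\top x$ under context $c$. Then $|h(c)|\le9$, and every mode has norm at most $9$. Because the selected literals are true, $h(c)^\top(1,\sigma)=0$ for every $c$.

The feedback $u=\sigma\,h(c)^\top x$ gives the closed-loop matrix $F(c)=(1,\sigma)\,h(c)^\top$. Thus $F(c')F(c)=0$ for all $c,c'$. Moreover, $\|F(c)\|\le9\sqrt d$ and $|z_t|\le10\sqrt d\,|x_t|$. With disturbances, the next two states are
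$$x_{a+1}=F(c_a)x_a+\xi_a,\qquad x_{a+2}=F(c_{a+1})\xi_a+\xi_{a+1}.$$
Hence the model is $(100d,2)$-stabilizable. By Lemma 1 it is also quadratically stabilizable.

**The adversary.** Start at $(s,y)=(1,0)$ and use no noise. At a state with $s>0$, form the assignment $\operatorname{sign}(y)$, with $\operatorname{sign}(0)=1$. If it satisfies the formula, the simulation stops and the adversary plays the null mode from then on.

Otherwise, take the first violated clause $j$. For $k=1,2,3$ we have $b_{jk}y_{i_{jk}}\le0$. Set
$$c_{(j,k)}=\frac{s}{3\,(s-b_{jk}y_{i_{jk}})}\in(0,\tfrac13],$$
and put the remaining weight on the null mode. Exactly one of these three modes contributes to $s^+$. Whichever one it is, the next state is
$$(s^+,y^+)=(2s,u).$$

**The reduction.** Until the simulation stops, neither the contexts nor the states depend on $\sigma$ or on the selected literals. We can therefore run the learner using only the formula. We have $s_t=2^{t-1}$, and each context is computed from $s_t$ and $u_{t-1}$ with a constant number of arithmetic operations per coordinate. All numbers thus have polynomial bit length.

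Let $M$ be the learner's guaranteed peak. If the formula is satisfiable, then with probability at least $1/2$ the simulation finds a satisfying assignment within $\lceil\log_2M\rceil+2$ steps. If it is unsatisfiable, no assignment is found. Since $\log M$ is polynomial, 3-SAT belongs to $\mathrm{RP}$. ∎

In this reduction $d+p+q=O(n+m)$. By the sparsification lemma (Impagliazzo et al., 2001), the randomized exponential time hypothesis excludes time $2^{o(n+m)}$ for 3-SAT. Under that hypothesis, no efficient learner can guarantee even a peak of $2^{2^{o(d+p+q)}}$.

#### Part (b): pure switching

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Given triples $C\subseteq[n]$, the task is to find $\sigma\in\{\pm1\}^n$ with $1+\sum_{i\in C}\sigma_i=0$ for every $C$.

**The model.** Let $\sigma$ be a solution. Consider the following program on two registers $v,w\in\mathbb R^{n+1}$, indexed from $0$, with a scalar input $u$. For $j=1,\dots,n$, it executes these lines:

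- **Load:** $w\leftarrow u\,\mathbf e_0$.
- **Copy**, one line for each $i=1,\dots,j-1$, with an option $b\in\{\pm1\}$:
$$w_i\leftarrow bw_0+\sigma_j\,(v_i-bv_0).$$
- **Merge**, with an option $b\in\{\pm1\}$: first $v\leftarrow v+bw$, and then $v_j\leftarrow bv_0$.

It ends with one further line:

- **Check**, with a triple $C$ as its option: $v\leftarrow(v_0+\sum_{i\in C}v_i)\,\mathbf e_0$ and $w\leftarrow0$.

Coordinates that a line does not mention keep their values. The program has $L=O(n^2)$ lines. Each is a linear map with entries in $\{0,\pm1\}$ and norm at most $3$.

The state consists of $L$ blocks, each holding a pair $(v,w)$. There is one mode for each line and each of its options. A mode for line $l$ applies that line to block $l$, writes the result to the cyclically next block, and sets all other blocks to zero.

Consider the feedback that plays $u=\sigma_jv_0$ at the $j$-th Load and $u=0$ elsewhere. Suppose that just before this Load,
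$$v=s\,(1,\sigma_1,\dots,\sigma_{j-1},0,\dots,0) \tag{9}$$
for some scalar $s$. Each Copy sets $w_i=\sigma_jv_i$, whichever option is chosen, so $w=\sigma_jv$ before the Merge. If $b\ne\sigma_j$, the Merge sets $v=0$. If $b=\sigma_j$, it doubles $s$ and appends $\sigma_j$. In both cases (9) holds for $j+1$.

Every Check establishes (9) for $j=1$. Since $\sigma$ is a solution, the following Check outputs zero. Any $2L$ modes in cyclic order contain two Checks, and two successive modes that are out of order also give zero. Thus every product of $2L$ closed-loop matrices vanishes. These matrices have norm at most $3$, and $|z_t|\le2|x_t|$. The model is therefore $(3^{2L+1},2L)$-stabilizable, and it is quadratically stabilizable by Lemma 1.

**The adversary.** Start with $(v,w)=(\mathbf e_0,0)$ in the first block, use no noise, and play the lines in cyclic order. Before the $j$-th Load, the adversary maintains
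$$v=s\,(1,y_1,\dots,y_{j-1},0,\dots,0),\qquad s\ne0,\quad y_i\in\{\pm1\}.$$
Let $u$ be the learner's input at this Load. At the Copy for coordinate $i$, choose $b=y_i$. Then $v_i-bv_0=0$, so the term containing $\sigma_j$ vanishes. After the Copies,
$$w=u\,(1,y_1,\dots,y_{j-1},0,\dots,0).$$
At the Merge, choose $b$ with $bus\ge0$, and set $y_j=b$. The invariant is preserved with $s$ replaced by $s+bu$, and $|s+bu|\ge|s|$.

After the last Merge, the simulation stops if $y$ is a solution. Otherwise, the adversary plays Check with a violated triple $C$. The integer $1+\sum_{i\in C}y_i$ is even and nonzero, so the next pass begins with $|s|$ at least doubled.

**The reduction.** The model depends on $\sigma$ only through the Copy terms, and these vanish along the entire run. We can therefore simulate the learner without $\sigma$. Each state coordinate at time $t$ is an integer combination of $1$ and the earlier inputs, with coefficients of size at most $3^t$. The simulation thus takes polynomial time per step.

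Let $M$ be the learner's guaranteed peak. On a solvable instance, with probability at least $1/2$ the simulation finds a solution within $\lceil\log_2M\rceil+1$ passes. The parameters $d,q,H,\log\kappa$ are polynomial in the size of the instance, and so is $\log M$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
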